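# Sharp Bounds on Tail Dependence in Ensemble-of-Trees of Pairwise Copulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ensemble-of-trees of pairwise copulas (ETPC) builds a model for spatial extremes from the dependence between neighboring sites. Unfortunately, its known guarantee of tail dependence vanishes exponentially with the number of sites. In this paper, the best possible bounds in terms of the edge weights and the edge tail dependence coefficients are found for two classes of copulas, on every connected graph and for every set of sites. For exchangeable, stochastically increasing copulas, the exact range of the coefficient is determined. If the tails are also totally positive, as for the Gumbel, Galambos and Hüsler–Reiss copulas, a sharp lower bound is obtained that improves on the product of the coefficients along a path. The sharp bounds are NP-hard to approximate within a multiplicative factor on general weighted graphs, but the lower ones have closed-form relaxations. Finally, consider a square lattice with equal weights and stochastically increasing copulas with totally positive tails and common coefficient $1-\epsilon\ge1/2$. In the large-grid limit, the coefficient at distance $r$ is shown to be $\exp\{-\Theta(\epsilon r^{5/8}+\epsilon^{8/5}r)\}$.**

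***Index Terms*—Extreme events, pairwise copulas, ensemble of trees, tail dependence, total positivity, loop-erased random walk.**

## I. Introduction

FLOODS and storms do the most damage when they strike many places at once. A spatial model for such events should therefore say how likely one site is to be extreme given that another one is. Yu, Uy and Dauwels [1] model spatial extremes by the ensemble-of-trees of pairwise copulas (ETPC), which is a mixture of Markov trees over all spanning trees of a graph. Their main theoretical result [1, Prop. 3] states that, for stochastically increasing copulas, the tail dependence coefficient of any two sites satisfies

$$\lambda_{ij}\ge\frac{\det Q(\boldsymbol\beta\odot\boldsymbol\lambda)}{\det Q(\boldsymbol\beta)}.\tag{1}$$

Here $Q$ is the reduced Laplacian, $\boldsymbol\beta$ holds the edge weights, $\boldsymbol\lambda$ holds the edge coefficients, and $\odot$ is the entrywise product. With $P$ sites and a common edge coefficient $\lambda$, however, the bound equals $\lambda^{P-1}$. For the 684 sites of the rainfall grid in [1] and $\lambda=0.95$, this is about $6\times10^{-16}$, even for neighbors. The lack of a tractable expression for $\lambda_{ij}$ was later noted in [2], where a mixture of Hüsler–Reiss Pareto trees is used instead.

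More is known for a single tree. Under regular variation of the transition kernels, Segers [3] describes its extremes by a multiplicative random walk. In that setting, Hu, Peng and Segers [4] prove

$$\prod_{e}\lambda_e\le\lambda_{ij}\le\min_e\lambda_e,\tag{2}$$

where $e$ runs over the path from $i$ to $j$; see also [5] for the upper bound. The average of the left side over trees already occurs in the proof of (1) [1, eq. (80)]. Tree models in which extremes cross edges by percolation are studied in [6], and totally positive extremal trees are characterized by log-concave increments in [7]. To our knowledge, (2) remains the best published bound for copula trees in terms of the edge coefficients. It leaves a wide gap: for 100 edges with coefficient $0.95$, it gives the interval $[0.006,0.95]$.

In this paper, we determine the optimal bounds. For exchangeable, stochastically increasing copulas, the averaged product bound cannot be raised, whereas the minimum can be replaced by a sharp bound that decays exponentially along the path. Our main contribution concerns the subclass with totally positive tails, for which we find a larger lower bound and a copula that attains it. For this subclass, the interval above shrinks to about $[0.48,0.62]$, and the value $6\times10^{-16}$ rises to $0.064$ for all edge weights. The bounds hold for any number of sites and do not require regular variation.

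We also improve (1) without total positivity or exchangeability. The condition we need is weaker than that of [1] and admits the Student $t$ copula, and one of the resulting closed-form bounds does not vanish as the grid grows. Lastly, we find the order of spatial decay on a large homogeneous lattice.

Several ingredients are borrowed. Our comparison argument is a tail version of the ordering results for Markov trees in [8], and it uses the Markov product of tail dependence functions [9]. For two sites and regularly varying copulas, the two ends of our range correspond to the erasure and binary symmetric channels, whose extremal role is familiar from information combining [10]. Related bounds on total variation appear in [11]. The lattice result rests on the path-length estimates of Barlow, Croydon and Kumagai [12].

Section II fixes the model and the conditions. Section III derives the sharp bounds, and Section IV explains how to evaluate them. Section V treats the square lattice, Section VI gives numerical values, and Section VII concludes.

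## II. Ensemble-of-Trees of Pairwise Copulas

### A. The Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $P$ nodes. Each edge $e$ carries a weight $\beta_e>0$ and a bivariate copula $C_e$. Throughout, we assume that the upper tail dependence coefficient $\lambda_e$ of $C_e$ exists and lies in $(0,1)$, and we write $\delta_e=1-\lambda_e$. Edge quantities are stored in symmetric matrices that vanish off $\mathcal E$. The Laplacian is $L(\boldsymbol\beta)=\operatorname{diag}(\boldsymbol\beta\mathbf 1)-\boldsymbol\beta$, and deleting its last row and column gives $Q(\boldsymbol\beta)$.

The model first draws a spanning tree $\mathcal T$ with probability $\prod_{e\in\mathcal T}\beta_e/\det Q(\boldsymbol\beta)$. Given $\mathcal T$, the uniform variables $(U_v)_{v\in\mathcal V}$ form a Markov tree with copula $C_e$ on each edge $e\in\mathcal T$. When densities exist, this is the copula of the model in [1].

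For a set $A$ of at least two sites, let $\underline\lambda_A$ and $\overline\lambda_A$ be the lower and upper limits, as $u\downarrow0$, of

$$u^{-1}\Pr(U_v>1-u\ \text{ for all }v\in A).\tag{3}$$

We write $\lambda_A$ when they agree, and we use the subscript $ij$ for $A=\{i,j\}$. Let $\mathcal T_A$ be the smallest subtree of $\mathcal T$ containing $A$, so that $\mathcal T_{ij}$ is the path from $i$ to $j$. For edge values $\boldsymbol w$, put

$$\Pi_A(\boldsymbol w)=\mathbb E\prod_{e\in\mathcal T_A}w_e.$$

### B. Conditions on the Pairwise Copulas

For a pair $(U,U')$ with copula $C$ and coefficient $\lambda$, define

$$\Lambda^u(x,y)=u^{-1}\Pr(1-U\le ux,\ 1-U'\le uy),\qquad x,y\ge0.$$

These functions are 1-Lipschitz in each argument. Hence every sequence $u_n\downarrow0$ has a subsequence along which they converge locally uniformly. We call any such limit $\Lambda$ a *tail limit*. It need not be unique, but it always satisfies $\Lambda(x,x)=\lambda x$.

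A nonnegative function $R$ is totally positive of order two (TP$_2$) if $R(x,y)R(x',y')\ge R(x,y')R(x',y)$ whenever $x\le x'$ and $y\le y'$. We use four conditions, each imposed for both orderings of the pair.

- **(SI)** *Stochastically increasing:* $C$ is concave in each argument. This is the hypothesis of (1).
- **(TM)** *Tail monotone:* for all $y,a>0$, the $L^1(0,a)$ distance from $\partial_1\Lambda^u(\cdot,y)$ to the set of nonincreasing functions tends to zero as $u\downarrow0$.
- **(TP)** *Totally positive tail:* for every tail limit $\Lambda$, the function $R(x,y)=x-\Lambda(x,y)$ is TP$_2$.
- **(EX)** *Exchangeable:* $C(x,y)=C(y,x)$.

Under (SI), each $\Lambda^u$ is concave in each argument, so (TM) holds. All families used in [1] satisfy (EX).

*Lemma 1:* Copulas with a TP$_2$ density satisfy (SI) and (TP), and so do the Gumbel, Galambos and Hüsler–Reiss copulas. The $t$-EV copula satisfies (SI). The Student $t$ copula satisfies (TM) but not (SI).

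*Proof:* See Appendix A. ∎

Thus, contrary to a remark in [1, App. A], the hypothesis of (1) fails for the $t$ copula, which was selected on every edge in the rainfall study of [1].

## III. Theoretical Results

We first bound the tail limits of one copula. We then carry these bounds to a tree, and finally to the ensemble.

### A. A Single Edge

For $\delta\in(0,1)$, let $\alpha=(1-\delta)/(2\delta)$. Define three symmetric functions by their values for $0<x\le y$:

$$\begin{aligned}
\Lambda^{(1)}_\delta(x,y)&=(1-\delta)x,\\
\Lambda^{(2)}_\delta(x,y)&=x\,[1-\delta(x/y)^\alpha],\\
\Lambda^{(3)}_\delta(x,y)&=\min\{x,\ (1-\delta)(x+y)/2\}.
\end{aligned}$$

Direct integration shows that $\Lambda^{(m)}_\delta(x,y)=\mathbb E\min(x,yM^{(m)})$ for the following *multipliers*, each of mean at most one.

1) $M^{(1)}$ equals $1$ with probability $1-\delta$, and $0$ otherwise.
2) $\log M^{(2)}$ has the asymmetric Laplace density $\frac{1-\delta^2}{4\delta}\exp\{-\frac z2-\frac{|z|}{2\delta}\}$.
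3) $M^{(3)}$ equals $\frac{1+\delta}{1-\delta}$ with probability $\frac{1-\delta}2$, and $\frac{1-\delta}{1+\delta}$ otherwise.

*Proposition 1:* Let $\Lambda$ be a tail limit of a copula with coefficient $1-\delta$.

1) We always have $\Lambda\ge\Lambda^{(1)}_\delta$.
2) Under (TP) and (EX), $\Lambda\ge\Lambda^{(2)}_\delta$. Under (TP) alone, $\Lambda\ge\Lambda^{(2)}_{5\delta/3}$ if $\delta<3/5$.
3) Under (EX), $\Lambda\le\Lambda^{(3)}_\delta$. Without (EX), $\Lambda\le\Lambda^{(3)}_{\delta/(2-\delta)}$.

*Proof:* See Appendix B. ∎

Part 2 is the key step. It parallels the extremal role of the exponential law in reliability theory [13]. The first claim of part 3 is the tail form of the diagonal copula bound of Fredricks and Nelsen [14].

### B. From Edges to Trees

*Proposition 2:* Let $\mathcal G=\mathcal T$ be a tree, oriented away from a site $i\in A$. Let $M_e\ge0$ be independent with $\mathbb EM_e\le1$, and put

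$$J=\mathbb E\min_{v\in A}\prod_{e\in\mathcal T_{iv}}M_e,$$

where the product for $v=i$ equals one.

1) If each $C_e$ satisfies (TM) and all its tail limits are at least $\mathbb E\min(x,yM_e)$, then $\underline\lambda_A\ge J$.
2) If each $C_e$ satisfies (SI) and all its tail limits are at most $\mathbb E\min(x,yM_e)$, then $\overline\lambda_A\le J$.

*Proof:* See Appendix C. ∎

### C. From Trees to the Ensemble

Give each edge a multiplier $M_e^{(m)}$ with parameter $\delta_e$, independently of the other edges and of $\mathcal T$. For any $i\in A$, define

$$\Phi^{(m)}_A=\mathbb E\min_{v\in A}\prod_{e\in\mathcal T_{iv}}M^{(m)}_e,\qquad m=1,2,3.$$

These numbers involve the copulas only through $\boldsymbol\lambda$. In particular, $\Phi^{(1)}_A=\Pi_A(\boldsymbol\lambda)$. We can now state the main result.

*Theorem 1:* In the ETPC model, the following hold for every set $A$ of at least two sites.

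1) If all copulas satisfy (TM), then $\underline\lambda_A\ge\Phi^{(1)}_A$.
2) If all copulas satisfy (TM), (TP) and (EX), then $\underline\lambda_A\ge\Phi^{(2)}_A$.
3) If all copulas satisfy (SI) and (EX), then $\overline\lambda_A\le\Phi^{(3)}_A$.

Each bound is attained, simultaneously for all $\boldsymbol\beta$ and $A$, by absolutely continuous copulas that satisfy (SI) and (EX) and have the prescribed coefficients. In part 2 their densities are TP$_2$. Under (SI) and (EX), the possible values of $\lambda_A$ form exactly the interval $[\Phi^{(1)}_A,\Phi^{(3)}_A]$.

Without (EX), part 2 holds with each $\delta_e$ replaced by $5\delta_e/3$, provided that all $\delta_e<3/5$. Part 3 then holds with $\delta_e$ replaced by $\delta_e/(2-\delta_e)$. We do not claim that these two variants are sharp.

*Proof:* For the inequalities, apply Propositions 1 and 2 to each of the finitely many spanning trees, and average. For attainment, see Appendix D. ∎

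For two sites, the bounds take a more explicit form. Define

$$w_e(\tau)=\frac{1-\delta_e^2}{1+\delta_e^2\tau^2},\qquad g_k(\delta)=\frac{\int_\delta^1(1-z^2)^k\,dz}{\int_0^1(1-z^2)^k\,dz}.$$

*Corollary 1:* For distinct sites $i$ and $j$,

$$\Phi^{(2)}_{ij}=\frac1\pi\int_{-\infty}^\infty\Pi_{ij}(\boldsymbol w(\tau))\,\frac{d\tau}{1+\tau^2}\ \ge\ \Pi_{ij}(\boldsymbol\lambda).\tag{4}$$

The inequality is strict if some path from $i$ to $j$ has at least two edges. Moreover,

$$\Phi^{(3)}_{ij}\le\mathbb E\min\Big\{\min_{e\in\mathcal T_{ij}}\lambda_e,\ \prod_{e\in\mathcal T_{ij}}\sqrt{1-\delta_e^2}\Big\}.\tag{5}$$

If all $\delta_e$ equal $\delta$ and $N$ is the number of edges of $\mathcal T_{ij}$, then

$$\Phi^{(2)}_{ij}=\mathbb E\,g_{N-1}(\delta),\qquad\Phi^{(3)}_{ij}\le\mathbb E\,g_{\lfloor(N-1)/2\rfloor}(\delta).\tag{6}$$

*Proof:* See Appendix E. ∎

Under (SI), (TP) and (EX), both sides of (2) are therefore improved. By (6), for equal coefficients the new bounds differ only by a factor of about two in the path length. For a chain of three nodes, (4) sharpens [1, Prop. 1] to

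$$\underline\lambda_{13}\ge\lambda_{12}\lambda_{23}\Big(1+\frac{\delta_{12}\delta_{23}}{\delta_{12}+\delta_{23}}\Big).$$

On a single path, the integral in (4) is known in another context: it is twice the binary error probability of diversity reception under Rayleigh fading [15].

## IV. Evaluating the Bounds

### A. Closed-Form Lower Bounds

Each $\Phi_A^{(m)}$ is the mean of a variable in $[0,1]$, so it can be estimated to a given additive error by sampling trees. Deterministic lower bounds come from the next result.

*Proposition 3:* Let $0<w_e<1$ for all edges.

1) For $A\subseteq S\subseteq\mathcal V$, let $Q_S$ be the reduced Laplacian of the subgraph induced by $S$, and let $L_{\mathcal V\setminus S}$ be the principal submatrix of $L$ on $\mathcal V\setminus S$. An empty determinant equals one. Then

$$\Pi_A(\boldsymbol w)\ge\frac{\det Q_S(\boldsymbol\beta\odot\boldsymbol w)\,\det L_{\mathcal V\setminus S}(\boldsymbol\beta)}{\det Q(\boldsymbol\beta)}.\tag{7}$$

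2) Let $D=\operatorname{diag}(\boldsymbol\beta\mathbf 1)$ and $H=(D-\boldsymbol\beta\odot\boldsymbol w)^{-1}$. For every path $\gamma$ directed from $i$ to $j$,

$$\Pi_{ij}(\boldsymbol w)\ge\frac{H_{ij}}{H_{jj}}\ge\prod_{(k,l)\in\gamma}\frac{\beta_{kl}w_{kl}}{D_{kk}}.\tag{8}$$

*Proof:* For (7), keep only the trees whose restriction to $S$ is connected. That restriction contains $\mathcal T_A$. Such trees correspond bijectively to pairs consisting of a spanning tree on $S$ and a spanning tree of $\mathcal G$ with $S$ contracted. The matrix-tree theorem evaluates both sums.

For (8), run the random walk with transition matrix $D^{-1}\boldsymbol\beta$ from $i$ until it hits $j$. Its loop erasure has the law of $\mathcal T_{ij}$ [16], [17]. Since $w_e<1$, it follows that $\Pi_{ij}(\boldsymbol w)\ge h$, where $h$ is the expected product of $w_e$ over all steps of the walk. Now expand

$$H=\sum_{n\ge0}[D^{-1}(\boldsymbol\beta\odot\boldsymbol w)]^nD^{-1}$$

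and split each walk at its first visit to $j$. This gives $H_{ij}=hH_{jj}$. The last term of (8) is the contribution of $\gamma$ to $h$. ∎

Taking $\boldsymbol w=\boldsymbol\lambda$ and $S=\mathcal V$ recovers (1), now under (TM) only. Under the same condition, (8) gives $\underline\lambda_{ij}\ge(\min_e\lambda_e/4)^{\|i-j\|_1}$ on a rectangular grid of any size with equal weights.

Both relaxations can also be inserted in (4). Under (TM), (TP) and (EX), the direct counterpart of (1) is

$$\underline\lambda_{ij}\ge\frac1\pi\int_{-\infty}^\infty\frac{\det Q(\boldsymbol\beta\odot\boldsymbol w(\tau))}{\det Q(\boldsymbol\beta)}\,\frac{d\tau}{1+\tau^2}.\tag{9}$$

The proof of (4), applied to all edges of $\mathcal T$, shows that (9) is strictly larger than (1) when $P\ge3$.

### B. Hardness of Multiplicative Approximation

On general graphs, any efficiently computable relaxation must sometimes lose a large factor, unless $\mathsf P=\mathsf{NP}$.

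*Proposition 4:* Fix an integer $k\ge1$ and $m\in\{1,2,3\}$. For general graphs with rational $\boldsymbol\beta$ and $\boldsymbol\lambda$ given in binary, it is NP-hard to approximate $\Phi_{ij}^{(m)}$ within a factor $2^{P^k}$.

*Proof:* See Appendix F. ∎

The reduction adapts the one for paths with forbidden pairs [18]. Other inference problems for mixtures of all trees are discussed in [19].

## V. Spatial Decay on the Square Lattice

We next ask how far tail dependence reaches on a large grid. Assign to every edge of $\mathbb Z^2$ the weight one and a copula with coefficient $1-\epsilon$, where $0<\epsilon\le1/2$. The copulas may differ between edges. Fix distinct sites $i$ and $j$, and let $r=\|i-j\|_\infty$. For the ETPC models on the boxes $[-n,n]^2$, define

$$\lambda^-=\liminf_{n\to\infty}\underline\lambda_{ij},\qquad\lambda^+=\limsup_{n\to\infty}\overline\lambda_{ij}.$$

*Theorem 2:* Fix $\nu>1$. There are constants $c_1,c_2>0$, depending at most on $\nu$, with the following properties.

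1) If all copulas satisfy (SI), then $\lambda^+\le\exp\{-c_1(\epsilon r^{5/8}+\epsilon^{8/5}r)\}$.
2) Suppose that each copula either satisfies (TM) and (TP), or is a $t$ or $t$-EV copula with $\nu$ degrees of freedom. Then $\lambda^-\ge\exp\{-c_2(\epsilon r^{5/8}+\epsilon^{8/5}r)\}$.
3) Let $\epsilon^{4/5}r\ge1$. If all copulas satisfy (TM), then $\lambda^-\ge\exp\{-c_2\epsilon^{4/5}r\}$. For some copulas satisfying (SI) and (EX), $\lambda^+\le\exp\{-c_1\epsilon^{4/5}r\}$.

*Proof:* See Appendix G. ∎

In this setting, the hypothesis of [1] guarantees a range of tail dependence of order $\epsilon^{-4/5}$, and no more. For the four extreme-value families used in [1], with fixed $\nu>1$ in the $t$-EV case, the range has the larger order $\epsilon^{-8/5}$.

## VI. Numerical Illustration

Table I compares (2) with (6) on a path whose edge coefficients all equal $0.95$.

TABLE I
BOUNDS ON THE COEFFICIENT BETWEEN THE ENDS OF A PATH (ROUNDED)

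| Edges | Lower bound in (2) | Lower bound in (6) | Upper bound in (6) | Upper bound in (2) |
|---|---|---|---|---|
| 10 | 0.599 | 0.825 | 0.877 | 0.95 |
| 100 | $5.9\times10^{-3}$ | 0.480 | 0.618 | 0.95 |
| 683 | $6.1\times10^{-16}$ | 0.064 | 0.191 | 0.95 |

The two lower bounds in the last row are also the values of (1) and (9) on any connected graph with 684 nodes and these coefficients, for all pairs of sites and all edge weights.

## VII. Conclusion

We have determined the exact range of tail dependence in ETPC models with exchangeable, stochastically increasing copulas, and the exact minimum when the tails are also totally positive. We have also given closed-form relaxations and the order of spatial decay on a large homogeneous lattice.

Two questions remain open here. One is to find the sharp forms of parts 2 and 3 of Theorem 1 without exchangeability. The other is to extend Theorem 2 to unequal weights, such as those learned from data.

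## Appendix A: Proof of Lemma 1

A TP$_2$ density implies (SI) [20]. For $ux,uy<1$, the function $x-\Lambda^u(x,y)$ is the integral of the rescaled density against the TP$_2$ kernels $\mathbf 1\{a\le x\}$ and $\mathbf 1\{b>y\}$. A composition of TP$_2$ kernels is TP$_2$ [21], and the property passes to limits. This gives (TP).

Every bivariate extreme-value copula satisfies (SI) [22]. The tail limits of the Gumbel, Galambos and Hüsler–Reiss copulas have densities with Lebesgue marginals. Up to factors that depend on one variable, these densities are

$$(x^\theta+y^\theta)^{1/\theta-2},\qquad(x^{-\theta}+y^{-\theta})^{-1/\theta-2},\qquad\exp\{-\log^2(x/y)/(2\theta)\},$$

with $\theta>1$ in the first case and $\theta>0$ in the others. Each has a logarithm with positive mixed derivative, and so is TP$_2$. Since $R(x,y)$ is the integral of the density over $(0,x]\times(y,\infty)$, the same composition argument gives (TP).

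Now let $(X,X')$ be bivariate $t$ with correlation $\rho\in(-1,1)$ and $\nu$ degrees of freedom. Given $X=z$, the variable $X'$ has the law of $\rho z+\sigma\sqrt{\nu+z^2}\,Z$, where $Z\sim t_{\nu+1}$ and $\sigma^2=(1-\rho^2)/(\nu+1)$ [23]. The upper $u$-quantile of $X$ is asymptotic to a multiple of $u^{-1/\nu}$. Therefore

$$\partial_1\Lambda^u(x,y)\to\Pr(yM>x),\qquad M=(\rho+\sigma Z)_+^\nu.\tag{10}$$

The limit is nonincreasing in $x$, so bounded convergence gives (TM). The tail limit is $\mathbb E\min(x,yM)$, and by definition the $t$-EV copula has the same one.

Finally, for every $a$ we have $\Pr(X'>a\mid X=z)\to\Pr(\sigma Z>\rho)>0$ as $z\to-\infty$. Under (SI), this constant would be a lower bound on $\Pr(X'>a)$ for all $a$, which is impossible.

## Appendix B: Proof of Proposition 1

*Parts 1 and 3.* Monotonicity gives

$$(1-\delta)\min(x,y)\le\Lambda(x,y)\le(1-\delta)\max(x,y),$$

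which contains part 1. We also have $\Lambda(x,y)\le\min(x,y)$. Averaging the last two upper bounds with weights $1/(2-\delta)$ and $(1-\delta)/(2-\delta)$ gives $\Lambda(x,y)\le\frac{1-\delta}{2-\delta}(x+y)$. This proves the second claim of part 3.

Under (EX), the square between $x$ and $y$ has mass $\Lambda(x,x)+\Lambda(y,y)-2\Lambda(x,y)\ge0$. This proves the first claim.

*Part 2 with (EX).* Note that $R(y,y)=\delta y$. Fix $q>1$ and let $a=R(y,qy)$. By symmetry, $R(qy,y)=a+(q-1)y$. The TP$_2$ inequality on $\{y,qy\}^2$ thus reads

$$a\,[a+(q-1)y]\le\delta^2qy^2.$$

Hence $a\le y\psi(q)$, where

$$\psi(q)=\tfrac12\Big[\sqrt{(q-1)^2+4\delta^2q}-(q-1)\Big],\qquad\psi(1)=\delta,\quad\psi'(1)=-\alpha\delta.$$

For $x\le y$, the TP$_2$ inequality on $\{x,y\}\times\{y,qy\}$ now gives

$$R(x,qy)\le R(x,y)\,\frac{R(y,qy)}{R(y,y)}\le R(x,y)\,\frac{\psi(q)}\delta.$$

Given $x<y$, start from $R(x,x)=\delta x$ and apply this step $n$ times with $q=(y/x)^{1/n}$. As $n\to\infty$, we obtain

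$$R(x,y)\le\delta x\,\Big[\frac{\psi((y/x)^{1/n})}\delta\Big]^n\longrightarrow\delta x\,(x/y)^\alpha.$$

This is the claim for $x\le y$, and symmetry gives the rest.

*Part 2 without (EX).* Put $d=5\delta/3<1$ and $q=1/(1-d)$. We have $R(qy,y)\ge(q-1)y$. For $x\le y$, the TP$_2$ inequality on $\{x,qy\}\times\{y,qy\}$ gives

$$R(x,qy)\le R(x,y)\,\frac{\delta q}{q-1}=\tfrac35R(x,y).$$

Start from $R(x,x)$, iterate $\lfloor\log(y/x)/\log q\rfloor$ times, and use that $R$ is nonincreasing in its second argument. This yields

$$R(x,y)\le d\,x\,(x/y)^{\log(5/3)/\log q}.$$

Since $\log(5/3)>1/2$ and $\log q\le d/(1-d)$, the exponent is at least $(1-d)/(2d)$. Thus $\Lambda\ge\Lambda^{(2)}_d$ for $x\le y$. The reversed pair gives the case $x\ge y$.

## Appendix C: Proof of Proposition 2

Call $\Lambda$ *admissible* if it is the distribution function of a measure on $(0,\infty)^2$ whose marginals are dominated by Lebesgue measure. Equivalently, $\Lambda$ vanishes on the axes, is 2-increasing, and is 1-Lipschitz in each argument. The functions $\Lambda^u$, their tail limits, and $\mathbb E\min(x,yM_e)$ are all admissible.

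Write the measure as $dx\,K(x,dy)$. The sub-Markov kernel $K$ is a positive contraction on both $L^1(0,\infty)$ and $L^\infty(0,\infty)$. It satisfies

$$K\mathbf 1_{(0,y]}=\partial_1\Lambda(\cdot,y),\qquad\int_0^xKf=\int_0^\infty f(y)\,\partial_2\Lambda(x,y)\,dy.\tag{11}$$

Given admissible functions on the edges of $\mathcal T_A$, rooted at $i$, define recursively

$$f_v=\chi_v\prod_{l\text{ child of }v}K_{vl}f_l,\qquad I=\int_0^\infty f_i.$$

Here $\chi_v=\mathbf 1_{(0,1]}$ if $v\in A$, and $\chi_v=1$ otherwise. All leaves lie in $A$, so $0\le f_v\le1$ and $\int f_v\le1$.

For the functions $\Lambda_e^u$ with $u<1$, the Markov property shows that $I$ equals (3). For the functions $\mathbb E\min(x,yM_e)$, we have $K_ef(x)=\mathbb E[f(x/M_e);M_e>0]$. In that case

$$f_i(x)=\Pr\Big(x\le\prod_{e\in\mathcal T_{iv}}M_e\ \text{ for all }v\in A\Big),$$

and hence $I=J$.

*Step 1: Comparison.* Suppose that $\Lambda_e\le\Lambda'_e$ on every edge, and that all these functions are admissible and concave in each argument. We show that $I\le I'$.

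A nonincreasing integrable $f$ with values in $[0,1]$ can be written a.e. as $f=\int_0^1\mathbf 1_{(0,y(z)]}\,dz$. By (11), $Kf$ is then nonincreasing. Hence all $f_v$ and $f'_v$ are nonincreasing.

Write $f\prec f'$ if $\int_0^xf\le\int_0^xf'$ for all $x$. By the layer representation, this implies $fh\prec f'h$ for every bounded nonincreasing $h\ge0$. Replacing one factor at a time, we see that $\prec$ is preserved under products of such functions. It is also preserved along an edge, because

$$\int_0^xKf=\int_0^1\Lambda(x,y(z))\,dz\le\int_0^1\Lambda'(x,y(z))\,dz=\int_0^\infty f\,\partial_2\Lambda'(x,\cdot)\le\int_0^xK'f'.$$

The last inequality uses $f\prec f'$, the monotonicity of $\partial_2\Lambda'(x,\cdot)$, and (11). Induction from the leaves gives $f_i\prec f_i'$, and so $I\le I'$.

*Step 2: Limits under (TM).* Let $\Lambda_e^{u_n}\to\Lambda_e$ on every edge. We mark the objects built from $\Lambda_e^{u_n}$ by a superscript $n$.

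By (TM) and Helly's theorem, every subsequence of $\partial_1\Lambda_e^{u_n}(\cdot,y)$ has a further subsequence that converges in $L^1(0,a)$ to a nonincreasing function. Integration identifies the limit as $\partial_1\Lambda_e(\cdot,y)$. Thus $\Lambda_e$ is concave in its first argument, and likewise in its second. Moreover, $K_e^nf\to K_ef$ locally in $L^1$ for $f=\mathbf 1_{(0,y]}$. By density and contractivity, this extends to all $f\in L^1$.

We claim that $\|(f_v-f_v^n)_+\|_1\to0$ for all $v$. This is trivial for a childless node. If it holds for a child $l$ of $v$, then, with $K=K_{vl}$,

$$(Kf_l-K^nf_l^n)_+\le(Kf_l-K^nf_l)_++K^n(f_l-f_l^n)_+.$$

The second term tends to zero in $L^1$ by contractivity. The first tends to zero locally in $L^1$ and is dominated by the integrable function $Kf_l$, so it also tends to zero in $L^1$. The claim for $v$ follows, since $(\prod a_l-\prod b_l)_+\le\sum(a_l-b_l)_+$ for numbers in $[0,1]$. Therefore $\liminf I^n\ge I$.

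*Step 3: Limits under (SI).* Now $f_l^n$ and $f_l$ are both nonincreasing with integral at most one, so both are at most $1/b$ on $(b,\infty)$. Consequently,

$$\|K^n(f_l^n-f_l)\|_{L^1(0,a)}\le\|f_l^n-f_l\|_{L^1(0,b)}+a/b.$$

Let $n\to\infty$ and then $b\to\infty$, and recall that $K^nf_l\to Kf_l$ locally. By induction, $f_v^n\to f_v$ locally in $L^1$ for all $v$. The root functions vanish outside $(0,1]$, so $I^n\to I$.

To finish, choose $u_n$ along which (3) tends to its lower limit in part 1, or to its upper limit in part 2. Pass to a subsequence along which every edge has a tail limit. Part 1 then follows from Steps 1 and 2, and part 2 from Steps 1 and 3.

## Appendix D: Attainment in Theorem 1

By Proposition 2, it suffices to construct copulas of the stated kind whose only tail limit is $\Lambda_\delta^{(m)}$.

*The case $m=2$.* Let $\phi(x)=x^{1+\alpha}(1-x)^{-\alpha}$ on $(0,1)$. Its derivative

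$$\phi'(x)=\Big(\frac x{1-x}\Big)^\alpha\,\frac{1+\alpha-x}{1-x}$$

is increasing. Give $(1-U,1-U')$ the symmetric density

$$c(x,y)=\delta\,\phi'(\min(x,y))\,\phi'(1-\max(x,y)).$$

Densities of this product form also arise as maximum entropy copulas with a given diagonal [24]. The marginals are uniform, since

$$\int_0^1c(x,y)\,dy=\delta[\phi(x)\phi'(1-x)+\phi'(x)\phi(1-x)]=\delta(1+2\alpha)=1.$$

The function $h(x)=\phi'(x)/\phi'(1-x)$ is increasing, and

$$c(x,y)=\delta\,\phi'(1-x)\,\phi'(1-y)\min(h(x),h(y)).$$

Since the kernel $\min(\cdot,\cdot)$ is TP$_2$, so is $c$. Finally, for $x\le y$ and $u\downarrow0$,

$$x-\Lambda^u(x,y)=u^{-1}\delta\,\phi(ux)\,\phi(1-uy)\to\delta x(x/y)^\alpha.$$

*The cases $m=1,3$.* The function $\ell(x,y)=x+y-\Lambda^{(m)}_\delta(x,y)$ is symmetric, convex and homogeneous, and it lies between $\max(x,y)$ and $x+y$. Hence $\exp\{-\ell(-\log a,-\log b)\}$ is an exchangeable extreme-value copula with tail limit $\Lambda^{(m)}_\delta$. It satisfies (SI) by [22].

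To obtain a density, interpolate its survival copula bilinearly on the grid $\{1,1/2,1/3,\dots\}^2$. This preserves the marginals, the symmetry, and concavity in each argument. It changes the value at $(ux,uy)$ by $O(u^2)$, so the tail limit is unchanged.

*Intermediate values.* On every edge, mix the copulas for $m=1$ and $m=3$ with weights $1-\eta$ and $\eta$. This preserves (SI), (EX) and $\lambda_e$. By Proposition 2 with the mixed multipliers, $\lambda_A$ exists and is a polynomial in $\eta$. It therefore takes every value in $[\Phi_A^{(1)},\Phi_A^{(3)}]$.

## Appendix E: Proof of Corollary 1

Condition on the path, and let $M$ be the product of its multipliers. The characteristic function of the Cauchy law gives, for $M>0$,

$$\min(1,M)=\frac1\pi\int_{-\infty}^\infty M^{(1+\mathrm i\tau)/2}\,\frac{d\tau}{1+\tau^2}.$$

The Laplace density gives $\mathbb E(M_e^{(2)})^{(1+\mathrm i\tau)/2}=w_e(\tau)$. Independence and Fubini's theorem then yield the equality in (4).

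The inequality follows from $\min(1,M)\ge\prod_e\min(1,M_e)$. It is strict when one multiplier lies below one and another above one. On a path with at least two edges, this event has positive probability.

For (5), apply Jensen's inequality to all factors but one, which gives $\mathbb E\min(1,M)\le\lambda_e$. Also use $\min(1,M)\le\sqrt M$ and $\mathbb E(M_e^{(3)})^{1/2}=\sqrt{1-\delta_e^2}$.

For (6), let the path have $n$ edges, and put $\kappa=\delta^2/(1-\delta^2)$. Its contribution to (4) is

$$\frac1\pi\int_{-\infty}^\infty[1+\kappa(1+\tau^2)]^{-n}\,\frac{d\tau}{1+\tau^2}.$$

The derivative in $\kappa$ is a constant multiple of $\kappa^{-1/2}(1+\kappa)^{-n-1/2}$. Hence the derivative in $\delta$ is a constant multiple of $(1-\delta^2)^{n-1}$. The expression tends to $1$ as $\delta\to0$ and to $0$ as $\delta\to1$, so it equals $g_{n-1}(\delta)$.

For the multipliers $M^{(3)}$ and $n=2k+1$, the beta integral for binomial tails gives

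$$\mathbb E\min(1,M)=2\Pr\big(\mathrm{Bin}(2k+1,\tfrac{1-\delta}2)>k\big)=g_k(\delta).$$

By Jensen's inequality, one more edge cannot increase this value.

## Appendix F: Proof of Proposition 4

As in Appendix E, each $\Phi^{(m)}_{ij}$ lies between $\Pi_{ij}(\boldsymbol\lambda)$ and $\mathbb E\min_{e\in\mathcal T_{ij}}\lambda_e$.

Take a 3-SAT formula with $n$ clauses, and create nodes $i=h_0,h_1,\dots,h_n=j$. For each literal occurrence $a$ in clause $l$, join $h_{l-1}$ to $h_l$ by a path, called a strand. Its interior nodes are the pairs $(a,b)$, where $b$ ranges over all occurrences. Strand edges have $\beta_e=1$ and $\lambda_e=1/2$.

Whenever $a$ and $b$ are complementary, join $(a,b)$ to $(b,a)$ by a *heavy* edge with $\beta_e=W$ and $\lambda_e=1/W$. Here $W=2^{2P^k+3s+2}$, and $s$ is the total number of edges. The construction has polynomial size. The heavy edges form a matching, so some spanning tree contains all of them. There are at most $2^s$ spanning trees.

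Suppose that the formula is satisfiable, and choose a true literal in each clause. The chosen strands form a path that meets each heavy edge in at most one node. This path and all heavy edges therefore lie in a common spanning tree. That tree has maximal weight, and so it has probability at least $2^{-s}$. Hence $\Phi^{(m)}_{ij}\ge2^{-2s}$.

Suppose instead that the formula is unsatisfiable. A path from $i$ to $j$ without heavy edges traverses one strand of each clause, so it traverses two complementary strands. It then forms a cycle with a heavy edge. Thus, in every tree containing all heavy edges, $\mathcal T_{ij}$ uses one of them. The other trees have total probability at most $2^s/W$. Hence

$$\Phi^{(m)}_{ij}\le(2^s+1)/W<2^{-2P^k}2^{-2s}.$$

An approximation within a factor $2^{P^k}$ distinguishes the two cases.

## Appendix G: Proof of Theorem 2

Below, $c$ and $c'$ are positive constants that may change between lines and do not depend on $\epsilon$, $i$ or $j$. The symbol $\asymp$ denotes equality up to such constants.

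*Step 1: Upper bound on a path with $N$ edges.* Assume (SI), and put $d=\epsilon/(2-\epsilon)\ge\epsilon/2$. By Theorem 1 without (EX) and by (6), the upper coefficient of the end nodes is at most $g_k(d)$, where $k=\lfloor(N-1)/2\rfloor$.

For $k\ge1$, the ratio of $(1-z^2)_+^k$ to $\exp(-kz^2)$ is nonincreasing on $z\ge0$. Hence $g_k(d)\le\operatorname{erfc}(d\sqrt k)$, and here $k\ge N/4$. For $N\le2$, we have $g_0(d)=1-d\le\operatorname{erfc}(d\sqrt N/2)$. Since $\operatorname{erfc}(z)\le\exp\{-\max(z,z^2)\}$, in all cases the coefficient is at most

$$\exp\{-c(\epsilon\sqrt N+\epsilon^2N)\}.\tag{12}$$

*Step 2: Lower bound on a path with $N$ edges.* Under the hypothesis of part 2, we show that each edge has a multiplier as in part 1 of Proposition 2 with

$$\mathbb E\sqrt{M_e}\ge\exp(-c\epsilon^2).\tag{13}$$

Under (TP), take $M^{(2)}$ with parameter $5\epsilon/3\le5/6$. Then $\mathbb E\sqrt{M_e}=1-25\epsilon^2/9$, which gives (13).

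For a $t$ or $t$-EV copula, take the multiplier in (10). Its mean is at most one because $\Lambda(x,1)\le1$. The formula for the tail coefficient [23] reads $\epsilon=\Pr(|Z|<(1-\rho)/\sigma)$. As $\epsilon\le1/2$, this implies $(1-\rho)/\sigma\le c\epsilon$. Hence $1-\rho$ and $\sigma^2$ are at most $c'\epsilon^2$.

For all real $z$ and $p>0$, we have $(1+z)_+^p\ge1+pz-z^2$. This is clear for $z\le-1$, and it follows from convexity for $p\ge1$. In the remaining case it follows from $(1+z)^{p-1}\ge1+(p-1)z$. Apply it with $p=\nu/2$ and $z=\rho-1+\sigma Z$. Since $\nu>1$, the variable $Z$ has mean zero and finite variance, so $\mathbb E\sqrt{M_e}\ge1-c\epsilon^2$. Also $\mathbb E\sqrt{M_e}\ge\mathbb E\min(1,M_e)\ge1/2$. Together these give (13).

Now let $M=\prod_eM_e$ and $J=\mathbb E\min(1,M)$. Le Cam's classical use of the Cauchy–Schwarz inequality gives

$$(\mathbb E\sqrt M)^2\le J\,\mathbb E\max(1,M)\le J(2-J).$$

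With $z=2c\epsilon^2N$, it follows that

$$J\ge1-\sqrt{1-\exp(-z)}\ge\exp(-2\sqrt z-z).$$

For the last step, bound the middle term below by $1-\sqrt z$ when $z\le1/4$, and by $\exp(-z)/2$ otherwise. By Proposition 2, the lower coefficient of the end nodes is at least

$$\exp\{-c'(\epsilon\sqrt N+\epsilon^2N)\}.\tag{14}$$

*Step 3: The path length.* Simple random walk on $\mathbb Z^2$ is recurrent. Started from $i$, it therefore hits $j$ before the boundary of $[-n,n]^2$ with probability tending to one. By [16], [17], the length of $\mathcal T_{ij}$ converges in total variation to the length $N$ of the loop-erased walk from $i$ to $j$ on $\mathbb Z^2$.

Put $\xi=N/r^{5/4}$. By [12, Thm. 1.6], there are absolute constants such that

$$\Pr(\xi<1/a)\le c'\exp(-ca^4),\qquad a\ge1,\tag{15}$$

$$\Pr(\xi<1/a)\ge c\exp(-c'a^4),\qquad1\le a\le c_0r^{1/4},\tag{16}$$

$$\Pr(\xi\ge a)\le c'(\log a)^{c}\,a^{-3/5},\qquad a\ge2.\tag{17}$$

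The estimate (16) is printed in [12] without an upper limit on $a$, although a limit of this order is necessary because $N\ge r$. Our argument works for any fixed $c_0>0$.

By (17), $\mathbb E\sqrt\xi$ is bounded uniformly in $i$ and $j$. By (15), there is an absolute constant $a_0$ with

$$\Pr(\xi\ge1/a_0)\ge1/2.\tag{18}$$

*Step 4: Averaging.* Fix $b>0$. We claim that, with constants depending only on $b$,

$$-\log\mathbb E\exp\{-b(\sqrt{\theta\xi}+\theta\xi)\}\asymp\sqrt\theta+\theta^{4/5},\qquad0<\theta\le r^{5/4},\tag{19}$$

$$-\log\mathbb E\exp\{-b\theta\xi\}\asymp\theta^{4/5},\qquad1\le\theta\le r^{5/4}.\tag{20}$$

First let $\theta\ge1$, and set $a=\theta^{1/5}\le r^{1/4}$. We have $\Pr(\xi\le2/a)\ge\exp(-c'a^4)$. For $a\le c_0r^{1/4}$, this follows from (16). Otherwise $r<c_0^{-4}a^4$, and it suffices that the walk follows a fixed shortest path. That event has probability at least $4^{-2r}$ and forces $\xi\le2r^{-1/4}\le2/a$.

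On the event $\xi\le2/a$ we have $\theta\xi\le2\theta^{4/5}$. Both expectations are therefore at least $\exp(-c'\theta^{4/5})$.

Conversely, splitting at $\xi=1/a$ and using (15) bounds both expectations by $c'\exp(-c\theta^{4/5})$. By (18), they are also bounded away from one, so the prefactor can be removed by decreasing $c$. This proves (20), and (19) for $\theta\ge1$.

Next let $\theta\le1$, and denote the expectation in (19) by $F$. It is bounded below by its value at $\theta=1$, so $-\log F\asymp1-F$. The inequality $1-\exp\{-b(\sqrt z+z)\}\le c'\sqrt z$ gives $1-F\le c'\sqrt\theta\,\mathbb E\sqrt\xi$. On the other hand, (18) gives $1-F\ge c\sqrt\theta$. This completes the proof of (19).

Parts 1 and 2 of the theorem follow by averaging (12) and (14) over $N$ and applying (19) with $\theta=\epsilon^2r^{5/4}$.

For part 3, Theorem 1 gives $\lambda^-\ge\mathbb E(1-\epsilon)^N$. For the copulas that attain part 1 of that theorem, $\lambda^+=\mathbb E(1-\epsilon)^N$. Since $\exp(-2\epsilon N)\le(1-\epsilon)^N\le\exp(-\epsilon N)$, both claims follow from (20) with $\theta=\epsilon r^{5/4}$.
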